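# Oracle inequalities for the descending comparative method on a random design of growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The descending comparative method, or backward elimination, selects among $d$ regressors with about $d^2/2$ evaluations of an information criterion. Coq gave an oracle inequality for it in fixed dimension, with a nested oracle and a remainder depending on the unknown function. We show that the same method competes with the best of all supports, uniformly in the unknown function. The constant depends on the basis only through a localization index. For Gaussian regressors, $d$ may be any fraction less than one of the sample size, and there is no remainder. If they are also orthonormal, the leading constant is one, the minimax constant for sparse functions is approached arbitrarily closely, and we find the exact threshold for recovery of the support.

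**Keywords and phrases:** Information criteria, Backward elimination, Random design, Oracle inequality, Support recovery.

## Introduction

We consider the estimation of a function $f^\star$, lying in the span of $d$ known functions, from $n$ noisy values at random points. Minimizing an information criterion over all $2^d$ supports leads to oracle inequalities, as shown by Baraud [4] and, for Gaussian regressors, by Verzelen [19]. Comparative methods replace this search by a few comparisons. The leave-one method goes back to Nishii [17]. Bai, Choi, Fujikoshi and Hu [3] study its consistency in large dimension.

Coq [9] studies the descending method, which repeatedly removes the least useful function. His main theorem bounds its risk by a multiple of a nested oracle risk, plus $o(1/n)$. The dimension is fixed there, and the remainder is not uniform in $f^\star$. The other finite-sample guarantees we know for this method concern exact recovery. Couvreur and Bresler [10] and Ament and Gomes [2] require the Euclidean norm of the noise to be small compared with the least non-zero coefficient times the least singular value of the design. When $d$ is proportional to $n$, this asks for coefficients of the order of the noise level $\sigma$, whereas the statistical scale is $\sigma\sqrt{\ln n/n}$.

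More is known about other fast procedures: forward regression [15], forward-backward selection [20], the Lasso and Slope [5, 18]. Several of those results need weaker design assumptions than ours. All these procedures can add a function that correlates with the residual. The descending method cannot, and it takes irreversible decisions in large, noisy models.

We prove that it nevertheless satisfies a full oracle inequality, with no condition on the size of the coefficients. To our knowledge, no such inequality with a logarithmic dependence on $d$ was known for this method. There are two steps.

- A deterministic lemma shows that the residual stays weakly correlated with the removed functions. From there we argue much as for the Dantzig selector [6].
- We forbid the removal of one function. By the Frisch–Waugh identity [14], its error along the whole data-dependent path is then a conditionally Gaussian process. This is related to the leave-one-predictor-out arguments of [13], but it requires no stability of the path.

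Parts 1 and 2 set out the model and the methods. Theorem 3.1 gives the recovery threshold. Part 4 contains the oracle inequalities, the main ones being theorems 4.2 and 4.3. The proofs are in appendices A to F.

## 1. Modelization

### 1.1. Regression space

Let $w$ be a probability density on an interval. Let $f_1,\dots,f_d$ be linearly independent in $L^2(w)$, with $\|f_j\|_w=1$ and Gram matrix $M_w$. For a support $S\subset\{1,\dots,d\}$, let $F_S$ be the span of the $f_j$, $j\in S$, and let $F$ be the span of all of them. The unknown function is $f^\star=\sum_j a_j^\star f_j$, with support $S^\star$. We write $b(S)=d_w^2(f^\star,F_S)$ for its squared distance to $F_S$.

Take an ordering $j_1,\dots,j_d$ of the indices. Let $\varphi_t$ be the normalized component of $f_{j_t}$ orthogonal to $f_{j_{t+1}},\dots,f_{j_d}$, and write
$$f_l=\sum_t R_{tl}\varphi_t,\qquad \varphi_t=\sum_l B_{lt}f_l .$$
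The *localization index* $L_w$ is the least $L$ such that, for every ordering and all $l,t$,
$$\sum_u|R_{ul}|\le L,\qquad \sum_u|B_{lu}|\le L,\qquad \sum_i|B_{it}|\le L. \tag{1.1}$$
The definition applies to any basis of unit vectors of a Euclidean space. The index is at least 1, with equality for orthonormal bases. By lemma A.1, it is bounded independently of $d$ for diagonally dominant Gram matrices, and for well-conditioned ones with exponentially decaying entries. B-splines and autoregressive correlations are examples.

### 1.2. Observation space

The points $X_1,\dots,X_n$ are independent with density $w$. Let $V=(f_j(X_i))_{i,j}$, with columns $V_j$ and submatrices $V_S$. Let $E_S$ be the range of $V_S$ and $\Pi_S$ the orthogonal projector on it. We denote by $L_n$ the localization index of the vectors $V_j/\|V_j\|$, with $L_n=\infty$ if they are dependent.

### 1.3. Model and hypotheses

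We observe $V$ and
$$Y=Va^\star+G,\qquad G\sim\mathcal N(0,\sigma^2\mathrm{id}_n)\text{ independent of }V.$$
Some results use one of the following hypotheses, in which $\gamma<1$ is fixed.

- $(H_G)$: the rows of $V$ have law $\mathcal N(0,M_w)$, and $d\le\gamma n$.
- $(H_O)$: $(H_G)$ holds and $M_w=\mathrm{id}$.

## 2. The criterion and its use

### 2.1. The criterion

Let $\widehat f_S=\sum_j\widehat a_j(S)f_j$ be the least squares estimator in $F_S$. Given a penalty $\alpha>0$, set
$$l(S)=\|Y-\Pi_SY\|^2,\qquad \mathrm{IC}(S)=l(S)+\alpha|S|.$$
The cost of removing $j$ from $S$ is
$$\Delta_j(S)=l(S\setminus j)-l(S)=\widehat a_j(S)^2\,\mathrm{dist}^2(V_j,E_{S\setminus j}). \tag{2.1}$$

### 2.2. Methods

The *global method* minimizes IC. The *comparative method* keeps the indices with $\Delta_j(\{1,\dots,d\})\ge\alpha$.

The *descending method* starts from $S_0=\{1,\dots,d\}$. At step $t$ it finds the index $j_t\in S_{t-1}$ of least cost, taking the smallest index in case of a tie. If this cost is at most $\alpha$, it sets $S_t=S_{t-1}\setminus j_t$. Otherwise, or if no index is left, it stops. We keep $S_t$ constant after the stop and call the final support $\widehat S$. This is the method of [9, part 2.3.5], unchanged.

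## 3. Stability of comparative methods

**Theorem 3.1** *Assume $(H_O)$, and let $k=|S^\star|\ge1$. Suppose that, as $n\to\infty$,*
$$\frac dn\to\gamma,\qquad \frac kn\to\rho<\gamma,\qquad \frac{\ln k}{\ln n}\to\zeta,\qquad \frac{\alpha}{2\sigma^2\ln n}\to A>1 .$$
*Suppose also that $|a_j^\star|\ge\sigma\sqrt{2r\ln n/n}$ on $S^\star$, where $r>0$ is fixed. Set*
$$r_{\rm glob}=\frac{(\sqrt A+\sqrt\zeta)^2}{1-\rho},\qquad r_{\rm desc}=\max\Big\{r_{\rm glob},\frac{\zeta}{1-\gamma}\Big\},\qquad r_{\rm comp}=\frac{(\sqrt A+\sqrt\zeta)^2}{1-\gamma}.$$

*(i) The descending method selects $S^\star$ with probability tending to 1 if $r>r_{\rm desc}$. So does the comparative method if $r>r_{\rm comp}$.*

*(ii) Suppose that all the $|a_j^\star|$, $j\in S^\star$, equal their lower bound. Then each of the three methods selects $S^\star$ with probability tending to 0 when $r$ is below its threshold.*

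One always has $r_{\rm desc}<r_{\rm comp}$. Moreover, $(\sqrt A+\sqrt\zeta)^2\ge4\zeta$, so $r_{\rm desc}=r_{\rm glob}$ whenever $\gamma\le3/4$. In that range the exhaustive search does not improve the threshold, whatever the sparsity. The proof is in appendix C.

## 4. Study of the risks

### 4.1. Definition of the oracle

Let $R^\star(S)=b(S)+\sigma^2|S|/n$. For $1\le k\le d$, our benchmark is
$$\mathcal O_k(f^\star)=\min_{|S|\ge k}\Big\{b(S)+\frac{\alpha|S|}{n}\Big\}.$$
The choice $k=1$ gives the oracle over all non-empty supports. Larger values of $k$ allow smaller penalties.

### 4.2. Coq's result

Theorem 4.2 of [9] takes a fixed basis in $L^8(w)$ and a penalty $(1+\theta)\sigma^2$ per function. It bounds the risk of a truncation of $\widehat f_{\widehat S}$ by
$$C\,R^\star(S_{\rm nest})+o(1/n), \tag{4.1}$$
where $S_{\rm nest}$ results from running the descending method on $R^\star$. The basis and $f^\star$ are held fixed as $n$ grows.

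### 4.3. An oracle inequality for an arbitrary basis

Let $\Omega_0=\{V^TV/n\succeq M_w/2\}$. We truncate by setting $\widetilde f=\widehat f_{\widehat S}\mathbb 1_{\Omega_0}$.

**Theorem 4.1** *For every basis, all $\alpha>0$ and $L\ge1$, and every $f^\star\in F$,*
$$\mathbb E\|\widetilde f-f^\star\|_w^2\le300L^4\Big(\mathcal O_1(f^\star)+\frac{\sigma^2d}{n}e^{-\alpha/(8L^4\sigma^2)}\Big)+\frac{4(\alpha+\sigma^2)d}{n}\mathbb P(L_n>L)+\|f^\star\|_w^2\,\mathbb P(\Omega_0^c).$$

For $\alpha\ge8L^4\sigma^2\ln(ed)$, the bracket is at most $2\mathcal O_1(f^\star)$. Here are three cases.

- **A fixed basis.** Then $\mathbb P(\Omega_0^c)$ is exponentially small: discard the rows of $V$ whose norm exceeds a large constant, and apply Hoeffding's inequality. With $\alpha=(1+\theta)\sigma^2$, the bound becomes $C\min_{S\ne\emptyset}R^\star(S)+C\|f^\star\|_w^2e^{-cn}$, with constants depending on $\theta$ and the basis. For $f^\star\neq0$, this gives (4.1) for $\widetilde f$ without the $L^8$ hypothesis.
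- **A uniformly bounded orthonormal basis.** Outside probability $2d^2e^{-cn/d^2}$, all entries of $V^TV/n-\mathrm{id}$ are at most $1/(4d)$ in absolute value. Then $\Omega_0$ holds, and $L_n\le2$ by lemma A.1.
- **A local basis.** Suppose that $f_jf_l=0$ for $|j-l|>q$, that $f_j^2\le qd$, and that $M_w\succeq\mathrm{id}/q$. This covers equispaced B-splines when $w$ is bounded above and below. By [7, theorem 1], $M_w/2\preceq V^TV/n\preceq3M_w/2$ outside probability $2de^{-c(q)n/d}$. Lemma A.1 then gives $L_n\le C(q)$. Thus $d$ may be of order $n/\ln n$.

### 4.4. The oracle inequality in proportional dimension

When $d$ is proportional to $n$, the empirical correlations of Gaussian regressors are no longer summable, and theorem 4.1 is of no use. The next result involves only the population index $L_w$. It has neither truncation nor remainder.

**Theorem 4.2** *For all $\gamma<1$ and $L\ge1$ there is $C=C(\gamma,L)$ with the following property. Assume $(H_G)$, $L_w\le L$ and $n\ge C$. If $1\le k\le d$ and $\alpha\ge C\sigma^2\ln(ed/k)$, then the descending method satisfies*
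$$\mathbb E\|\widehat f_{\widehat S}-f^\star\|_w^2\le C\,\mathcal O_k(f^\star)\qquad\text{for every }f^\star\in F.$$

In particular, $\alpha=C\sigma^2\ln(ed)$ gives a risk at most $C^2\ln(ed)\min_{S\ne\emptyset}R^\star(S)$. In the orthonormal case the constants can be identified.

**Theorem 4.3** *Assume $(H_O)$ and fix $\theta>0$. Along any sequence of problems such that*
$$k/d\to0,\qquad \alpha\ge2(1+\theta)\sigma^2\ln(d/k),\qquad \mathcal O_k(f^\star)=o(\alpha),$$
*the descending method satisfies*
$$\mathbb E\|\widehat f_{\widehat S}-f^\star\|_w^2\le(1+o(1))\,\mathcal O_k(f^\star).$$

The condition $\mathcal O_k(f^\star)=o(\alpha)$ holds whenever $|S^\star|=o(n)$. Hence it holds for every $f^\star$ if $d=o(n)$.

With the smallest allowed penalty, the maximal risk over $|S^\star|\le k$ is at most
$$(1+\theta+o(1))\,\frac{2\sigma^2k\ln(d/k)}n .$$
Su and Candès [18] show that, if $k/d\to0$ and $k\ln d=o(n)$, every estimator has maximal risk at least $(1-o(1))\,2\sigma^2k\ln(d/k)/n$ in this model. Since $\theta$ is arbitrary, the constant is optimal.

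### 4.5. A condition on the basis is needed

**Proposition 4.4** *For all large $d$, there are a basis and functions $f_n^\star$ with $|S^\star|=1$ such that, for every $\alpha\in[\sigma^2,d\sigma^2]$,*
$$\liminf_{n\to\infty}n\,\mathbb E\|\widehat f_{\widehat S}-f_n^\star\|_w^2\ge\sigma^2d/10 .$$
*The regressors may be taken Gaussian.*

Here $\mathcal O_1(f_n^\star)\le\alpha/n$, so the dependence on the basis cannot be removed from theorem 4.2. We do not know whether that theorem extends to non-Gaussian regressors or to $d=n$.

## Appendix A: Two deterministic lemmas

By (1.1) and Schur's test, the matrix $(|B_{lt}|)$ has operator norm at most $L$. In particular,
$$\|a\|\le L\Big\|\sum_ja_jf_j\Big\|\qquad\text{for all }a\in\mathbb R^d. \tag{A.1}$$

**Lemma A.1** *Let $M$ be the Gram matrix of a basis of unit vectors.*

*(i) If $\sum_{l\ne j}|M_{jl}|\le\rho<1$ for all $j$, the localization index is at most $(1+\rho)/(1-\rho)$.*

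*(ii) If $M\succeq\mathrm{id}/K$ and $|M_{jl}|\le Ke^{-|j-l|/K}$, it is bounded by a function of $K$.*

**Proof:** Let $S=\{j_t,\dots,j_d\}$ and $j=j_t$, and let $M_S$ be the corresponding principal submatrix. Then
$$B_{lt}=(M_S^{-1})_{lj}\big/(M_S^{-1})_{jj}^{1/2}\quad\text{for }l\in S,$$
and the denominator is at least 1. Suppose that all the $|M_S^{-1}|$ are dominated entrywise by one symmetric matrix $H$ with row sums at most $h$. Then the last two sums in (1.1) are at most $h$. Since $R=B^TM$, the first is at most $h\max_j\sum_l|M_{jl}|$.

For (i), take $H=\sum_{m\ge0}|M-\mathrm{id}|^m$, with entrywise absolute values.

For (ii), we use the conjugation of Combes and Thomas [8]. Fix $l$, and let $D=\mathrm{diag}(e^{c|j-l|})_{j\in S}$. For $c=c(K)$ small enough, Schur's test gives
$$\|DM_SD^{-1}-M_S\|\le\sum_{m\in\mathbb Z}Ke^{-|m|/K}(e^{c|m|}-1)\le\frac1{2K}.$$
Hence $\|DM_S^{-1}D^{-1}\|\le2K$, and we may take $H_{jl}=2Ke^{-c|j-l|}$. □

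**Lemma A.2** *Let $(f_j)$ be a basis of unit vectors with localization index at most $L$, and let $f^\star$ be in its span. Let $S_0=\{1,\dots,d\}$ and $S_t=S_{t-1}\setminus j_t$ for $1\le t\le T$. Let $h_t\in F_{S_t}$, $u,s>0$ and $e\in[0,\infty)^d$. Assume that, for every $t<T$, $\mathrm{dist}(h_t,F_{S_{t+1}})\le u$ and*
$$|\langle h_t-f^\star,f_j\rangle|\le s+e_j\qquad\text{for all }j\in S_t. \tag{A.2}$$
*Let $U$ be any support, and put $\beta=\mathrm{dist}(f^\star,F_U)$.*

*(i) We have $\mathrm{dist}(f^\star,F_{S_T})\le\beta+L\|e\|+2L^2(u+Ls)\sqrt{|U|}$.*

*(ii) Assume also that (A.2) holds for $t=T$, and that the coefficients of $h_T$ on $S_T$ are at least $2L^2s$ in absolute value. Then*
$$\|h_T-f^\star\|\le3\beta+4L\|e\|+(4L^2u+6L^3s)\sqrt{|U|}.$$

**Proof:** Complete $j_1,\dots,j_T$ into an ordering. Let $\bar f$ and $p=\sum_{l\in U}p_lf_l$ be the projections of $f^\star$ on $F_{S_T}$ and $F_U$. Then
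$$r:=f^\star-\bar f=\sum_{t\le T}x_t\varphi_t,\qquad x_t=\langle f^\star,\varphi_t\rangle.$$
The vector $\varphi_t$ belongs to $F_{S_{t-1}}$ and is orthogonal to $F_{S_t}$. Therefore
$$|x_t|\le|\langle h_{t-1},\varphi_t\rangle|+|\langle h_{t-1}-f^\star,\varphi_t\rangle|\le u+Ls+\sum_l|B_{lt}|e_l .$$
Let $x_t'$ be $x_t$ clipped to $[-u-Ls,u+Ls]$, and put $r'=\sum_{t\le T}x_t'\varphi_t$. Then $r'\perp F_{S_T}$, and
$$\|r'\|\le\|r\|,\qquad\|r-r'\|\le L\|e\|,\qquad|\langle r',f_l\rangle|\le L(u+Ls)\ \text{ for every }l.$$
Applying (A.1) to $p-\bar f$ gives $\big(\sum_{l\notin S_T}p_l^2\big)^{1/2}\le L(\beta+\|r\|)$. Consequently,
$$\begin{aligned}\|r\|^2&=\langle r,r-r'\rangle+\langle f^\star-p,r'\rangle+\sum_{l\in U\setminus S_T}p_l\langle f_l,r'\rangle\\&\le(L\|e\|+\beta)\|r\|+L^2(u+Ls)\sqrt{|U|}\,(\beta+\|r\|).\end{aligned}$$
If $\|r\|\le\beta$, (i) is clear. Otherwise, bound $\beta+\|r\|$ by $2\|r\|$ and divide by $\|r\|$.

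For (ii), write $q=h_T-\bar f=\sum_{j\in S_T}q_jf_j$. Since $\|q\|^2=\sum_jq_j\langle h_T-f^\star,f_j\rangle$, (A.1) and (A.2) give
$$\|q\|\le L\big(s\sqrt{|S_T|}+\|e\|\big).$$
Applying (A.1) to $h_T-p$ gives
$$2L^2s\sqrt{|S_T\setminus U|}\le L(\|q\|+\|r\|+\beta).$$
Together, these imply $\|q\|\le2Ls\sqrt{|U|}+2L\|e\|+\|r\|+\beta$. Add $\|r\|$ and use (i). □

## Appendix B: Protected paths

Hypothesis $(H_G)$ is in force in this appendix.

### B.1. Standard facts

The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt n$, outside probability $2e^{-x^2/2}$ [11]. Put $c_0=(1-\sqrt\gamma)^2/4$. The event
$$\Omega=\{c_0M_w\preceq V^TV/n\preceq4M_w,\ \|G\|^2\le2n\sigma^2\}$$
thus satisfies $\mathbb P(\Omega^c)\le3e^{-cn}$. On $\Omega$, for all $S'\subset S$, Pythagoras' theorem gives
$$\|\widehat f_S-f^\star\|_w^2\le\frac{4nb(S)+\|\Pi_SG\|^2}{c_0n},\qquad\|\widehat f_S-\widehat f_{S'}\|_w^2\le\frac{l(S')-l(S)}{c_0n}. \tag{B.1}$$
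We also have $l(S)\le8nb(S)+4n\sigma^2$ there.

Under $(H_O)$, let $S$ be a fixed support of size $m$, and let $Z$ be an independent standard Gaussian vector. The Wishart identities [16, chapter 3] give, for $j\in S$,
$$\mathrm{dist}^2(V_j,E_{S\setminus j})\sim\chi^2_{n-m+1},\qquad(V_S^TV_S)^{-1/2}Z\overset{\rm law}=Z/\chi_{n-m+1}, \tag{B.2}$$
with independent numerator and denominator.

Finally, let $(\xi_t)$ be a finite centered Gaussian sequence with variances at most $v$. Suppose that $\mathbb E(\xi_t-\xi_s)^2\le\tau_t-\tau_s$ for $s<t$, where $\tau_t\in[0,D^2]$. The Sudakov–Fernique comparison with Brownian motion gives $\mathbb E\max_t\xi_t\le D$. By Borell's inequality (see [1, chapter 2] for both),
$$\mathbb P\big(\max_t|\xi_t|>D+x\big)\le2e^{-x^2/(2v)}. \tag{B.3}$$

### B.2. The law of a protected path

For a support $Q$, let $(S_t^Q)$ be the path of the descending method when only indices outside $Q$ may be removed. By induction on the steps,
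$$J\subset S_t^Q\quad\Longrightarrow\quad S_s^{Q\cup J}=S_s^Q\ \text{ for all }s\le t. \tag{B.4}$$

**Lemma B.1** *Let $\emptyset\ne J\subset Q$ and $P=\mathrm{id}-\Pi_J$. Let $\mathcal G_J$ be the $\sigma$-field generated by $V_J$, $PV_{J^c}$ and $PG$. Let $q_t$ be the component of $\widehat f_{S_t^Q}-f^\star$ orthogonal to $F_J$, and put*
$$z_t=\big(\langle\widehat f_{S_t^Q}-f^\star,f_j\rangle_w\big)_{j\in J}.$$
*Then $S_t^Q$, $l(S_t^Q)$ and $q_t$ are $\mathcal G_J$-measurable. Given $\mathcal G_J$, the process $(z_t)$ is centered Gaussian, with*
$$\mathrm{Cov}(z_s,z_t)=\big(\sigma^2+\langle q_s,q_t\rangle_w\big)\,M_{w,J}(V_J^TV_J)^{-1}M_{w,J}.$$

**Proof:** For $S\supset J$, both $l(S)$ and the coefficients $\widehat a_{J^c}(S)$ are obtained by regressing $PY$ on $PV_{S\setminus J}$. Since $PY=PV_{J^c}a_{J^c}^\star+PG$, measurability follows.

Write $V_{J^c}=V_J\Gamma+N$, where $\Gamma=M_{w,J}^{-1}(M_w)_{J,J^c}$. The matrix $(G,N)$ has independent, identically distributed centered Gaussian rows, and it is independent of $V_J$. As $V_J^TP=0$, the matrices $V_J^T(G,N)$ and $P(G,N)=(PG,PV_{J^c})$ are independent given $V_J$.

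Put $e^t=\widehat a(S_t^Q)-a^\star$. The normal equations $V_J^T(Ve^t-G)=0$ give
$$z_t=M_{w,J}(e_J^t+\Gamma e_{J^c}^t)=M_{w,J}(V_J^TV_J)^{-1}V_J^T(G-Ne_{J^c}^t).$$
The vector $e_{J^c}^t$ is $\mathcal G_J$-measurable. The covariance of a row of $N$ is the Gram matrix of the components of the $f_l$, $l\notin J$, orthogonal to $F_J$. The formula follows. □

Under $(H_O)$, the proof also shows the following. Given $V_J$, the coordinates outside $J$ follow the $(Q\setminus J)$-protected method in an orthonormal Gaussian model with $n-|J|$ observations and $d-|J|$ functions. We call this the *reduced model*.

The event $\Omega$ is not $\mathcal G_J$-measurable. When we combine it with lemma B.1, we use only the bounds it implies on $V_J$, $q_t$ and $l(S_t^Q)$. These bounds define a larger, $\mathcal G_J$-measurable event, on which the Gaussian estimate is applied. Other good events are handled in the same way.

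### B.3. Errors along the path

**Lemma B.2** *Let $\nu\ge\sigma^2$ be deterministic, and set*
$$\eta_j=\max\big\{|\langle\widehat f_{S_t}-f^\star,f_j\rangle_w|:\ j\in S_t,\ b(S_t)\le\nu\big\}.$$
*There are $C,c_1>0$, depending only on $\gamma$, such that $\mathbb P(\Omega,\ \eta_j>x)\le Ce^{-c_1nx^2/\nu}$ for all $x\ge0$.*

**Proof:** Take $J=Q=\{j\}$. By (B.4), $\eta_j$ is at most the maximum of $|z_t|$ over the $\mathcal G_J$-measurable set of times where $b(S_t^Q)\le\nu$. By lemma B.1 and (B.1), inequality (B.3) applies on this set to $\xi_t=\|V_j\|z_t$, with
$$\tau_t=l(S_t^Q)/(c_0n),\qquad D^2=12\nu/c_0,\qquad v=7\nu/c_0.$$
It remains to use $\|V_j\|^2\ge c_0n$. □

The next lemma says that, on pure noise, the coefficient vector never becomes appreciably larger than in the full model.

**Lemma B.3** *Assume $(H_O)$ and $f^\star=0$. Let $p\ge1$ be an integer with $d+5p<n$. For every $t$,*
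$$\Big(\mathbb E\big(\sigma^2+\|\widehat a(S_t)\|^2\big)^p\Big)^{1/p}\le\sigma^2\,\frac{n-3p}{n-d-5p}.$$

**Proof:** Let $m^p=\max_{Q,t}\mathbb E\|\widehat a(S_t^Q)\|^{2p}$. This is finite by (B.2), because there are finitely many supports.

Fix $Q$, $t$ and indices $i_1,\dots,i_p$, and let $J$ be the set of these indices. By (B.4),
$$\prod_u\widehat a_{i_u}(S_t^Q)^2\le\prod_u\widehat a_{i_u}(S_t^{Q\cup J})^2,$$
since the left side vanishes unless $J\subset S_t^Q$.

Put $v=\sigma^2+\|\widehat a_{J^c}(S_t^{Q\cup J})\|^2$. It is computed in the reduced model, so it is independent of $V_J$. By lemma B.1 and (B.2), $\widehat a_J(S_t^{Q\cup J})$ has the law of $\sqrt v\,Z_J/\chi_{n-|J|+1}$, with three independent factors. Also $\mathbb Ev^p\le(\sigma^2+m)^p$ and $\mathbb E\chi_{n-|J|+1}^{-2p}\le(n-3p)^{-p}$. Summing over $i_1,\dots,i_p$ gives
$$m^p\le(\sigma^2+m)^p\,\frac{\mathbb E(\chi_d^2)^p}{(n-3p)^p}\le\Big((\sigma^2+m)\frac{d+2p}{n-3p}\Big)^p.$$
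Solve for $\sigma^2+m$ and use Minkowski's inequality. □

## Appendix C: Proof of theorem 3.1

Put $h=\sigma\sqrt{2\ln n/n}$, and call the indices outside $S^\star$ *null*. All assertions below hold with probability tending to 1.

### C.1. Fixed supports

Let $S$ be $S^\star$ or the full support, and let $|S|/n\to\xi$. By (B.2), $\widehat a(S)-a^\star$ is distributed as $\sigma Z/\chi$. Both $\chi^2$ and all the squared distances in (2.1) are $(1-\xi+o(1))n$.

If $r(1-\xi)>(\sqrt A+\sqrt\zeta)^2$, the bound $\max_{S^\star}|Z_j|\le(\sqrt\zeta+o(1))\sqrt{2\ln n}$ shows that $\Delta_j(S)>\alpha$ for all $j\in S^\star$.

Suppose the reverse strict inequality holds, in the setting of (ii). Choose $x\in[0,\sqrt\zeta)$, or $x=0$ if $\zeta=0$, such that $|\sqrt{r(1-\xi)}-x|<\sqrt A$. Among the $k$ independent variables $-\mathrm{sign}(a_j^\star)Z_j$, one equals $(x+o(1))\sqrt{2\ln n}$. For this index, $\Delta_j(S)<\alpha$.

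In the full model, all null costs are at most $(2+o(1))\sigma^2\ln n<\alpha$. This proves both assertions on the comparative method. The other two methods can select $S^\star$ only if $\Delta_j(S^\star)\ge\alpha$ for all $j\in S^\star$. Hence they fail for $r<r_{\rm glob}$.

### C.2. Success of the descending method

Let $r>r_{\rm desc}$, and follow the path protected by $Q=J=S^\star$. The reduced model is pure noise, and $q_t$ is the null part of the estimator. Lemma B.3 with $p=\lceil\ln^2n\rceil$, Markov's inequality and a union bound give
$$\max_t\big(\sigma^2+\|q_t\|_w^2\big)\le(1+o(1))\,\sigma^2\frac{1-\rho}{1-\gamma}.$$
The diagonal entries of $(V_J^TV_J)^{-1}$ are $1/((1-\rho+o(1))n)$. Fix a small $\varepsilon>0$. Apply lemma B.1, (B.1) and (B.3), and take a union bound over $S^\star$. The term $D$ contributes only $O(\sigma/\sqrt n)=o(h)$, so
$$|\widehat a_j(S_t^Q)|\ge\Big(\sqrt r-\sqrt{\zeta/(1-\gamma)}-\varepsilon\Big)h\qquad\text{for all }t\text{ and all }j\in S^\star. \tag{C.1}$$

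Call a support $S\supset S^\star$ *late* if it has at most $\delta n$ null indices. There are at most $(e/\delta)^{\delta n}$ such supports. For $\delta$ small enough, chi-square tail bounds give, for all of them and all $j\in S^\star$,
$$\|(\Pi_S-\Pi_{S^\star})G\|^2\le\varepsilon c_0n\sigma^2,\qquad\mathrm{dist}^2(V_j,E_{S\setminus j})\ge(1-\rho-\varepsilon)n.$$

⋆ **Before the support is late.** Since $\|q_t\|_w^2\le C\sigma^2$, some null index has cost at most $4C\sigma^2/\delta<\alpha$. By (C.1), the costs on $S^\star$ are at least $c\sigma^2\ln n$. So the unprotected method also removes a null index.

⋆⋆ **Once it is late.** Now $\|q_t\|_w^2\le\varepsilon\sigma^2$ by (B.1). The argument leading to (C.1), restricted to these times, yields
$$|\widehat a_j(S_t^Q)|\ge\Big(\sqrt r-\sqrt{(1+\varepsilon)\zeta/(1-\rho)}-\varepsilon\Big)h.$$
As $r>r_{\rm glob}$, all costs on $S^\star$ exceed $\alpha$ when $\varepsilon$ is small.

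The protected and unprotected paths therefore coincide, and they end at a late support. If a null index $i$ survives, then $\widehat a_i(\widehat S)^2\|PV_i\|^2>\alpha$. Apply (B.4) and lemma B.1 to $\{i\}$ in the reduced model. The probability that $i$ survives while the final $\|q_t\|_w^2$ is at most $\varepsilon\sigma^2$ is bounded by
$$2\exp\Big(-\frac{\alpha}{2(1+\varepsilon)\sigma^2}\Big).$$
This is $o(1/n)$ when $1+\varepsilon<A$. Hence $\widehat S=S^\star$.

### C.3. Failure when $r(1-\gamma)<\zeta$

Put $\kappa_1=(\ln n)^{-2}$ and $\kappa_2=(\ln n)^{-3/2}$. Write $a^t$ for the coefficients along the $S^\star$-protected path. Given $\chi$ in (B.2), the coordinates of $a^0$ are independent. For $j\in S^\star$, the event $|a_j^0|\le\kappa_1\sigma/\sqrt n$ has conditional probability $n^{-r(1-\gamma)+o(1)}$. It therefore occurs for some $j_0\in S^\star$. Likewise, at most $2\kappa_2n$ null indices satisfy $|a_i^0|\le\kappa_2\sigma/\sqrt n$.

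Let $T$ be the first time at which no remaining null index has cost at most $25\kappa_1^2\sigma^2$. The path does not stop before $T$, and (B.1) gives
$$\|a^T-a^0\|^2\le25T\kappa_1^2\sigma^2/(c_0n).$$
If $T\ge4\kappa_2n$, the removed coordinates alone contribute at least $T\kappa_2^2\sigma^2/(2n)$ to the left side. This is impossible, since $\kappa_1=o(\kappa_2)$. Thus $\|q_T-q_0\|_w^2\le C\kappa_2\kappa_1^2\sigma^2$.

The time $T$ is $\mathcal G_{S^\star}$-measurable. Lemma B.1 and a union bound give
$$\max_{j\in S^\star}|a_j^T-a_j^0|\le C\sqrt{\kappa_2\ln n}\;\frac{\kappa_1\sigma}{\sqrt n}\le\frac{\kappa_1\sigma}{\sqrt n}.$$
The cost of $j_0$ at time $T$ is therefore at most $16\kappa_1^2\sigma^2$. This is below $\alpha$ and below every null cost. If the unprotected method has not already removed an index of $S^\star$, it does so now. □

## Appendix D: Proofs of theorems 4.1 and 4.2

Each removal increases $l$ by at most $\alpha$. Hence, for any design,
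$$\|\Pi_{\widehat S}Y-Va^\star\|^2\le2\alpha d+2\|\Pi_{S_0}G\|^2. \tag{D.1}$$

### D.1. Proof of theorem 4.1

Condition on a design with $L_n\le L$. Apply lemma A.2 to the vectors $V_j/\|V_j\|$ and the target $Va^\star$, with
$$h_t=\Pi_{S_t}Y,\qquad u=\sqrt\alpha,\qquad s=\frac{\sqrt\alpha}{2L^2},\qquad e_j=\Big(\frac{|\langle G,V_j\rangle|}{\|V_j\|}-s\Big)_+.$$
The normal equations give (A.2). By (2.1), the final coefficients in this normalized basis exceed $\sqrt\alpha$ in absolute value. Since $\mathbb Ee_j^2\le\sigma^2e^{-s^2/(2\sigma^2)}$, we obtain for every $U$
$$\mathbb E\big[\|\Pi_{\widehat S}Y-Va^\star\|^2\,\big|\,V\big]\le27\,\mathrm{dist}^2(Va^\star,E_U)+147L^4\alpha|U|+48L^2\sigma^2d\,e^{-\alpha/(8L^4\sigma^2)}.$$
When $L_n>L$, use (D.1) instead. On $\Omega_0$, the loss is at most $2/n$ times the empirical one. Outside $\Omega_0$, it equals $\|f^\star\|_w^2$. Finally, $\mathbb E\,\mathrm{dist}^2(Va^\star,E_U)\le nb(U)$. □

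### D.2. Control of the bias

Assume $(H_G)$, $L_w\le L$ and $\alpha\ge\sigma^2$. Write
$$\ell=\|\widehat f_{\widehat S}-f^\star\|_w^2,\qquad\lambda=\sqrt{\alpha/n},\qquad\mathcal O=\mathcal O_k(f^\star)\ge k\lambda^2.$$
By (D.1), $\ell\le6\alpha/c_0$ on $\Omega$. In all cases,
$$\ell\le(2\alpha d+2\|G\|^2)\,\mathrm{Tr}\big(M_w(V^TV)^{-1}\big).$$
The trace is a sum of $d$ inverse $\chi^2_{n-d+1}$ variables, so $\mathbb E\ell^2\le C\alpha^2n^2$ for large $n$. By the Cauchy–Schwarz inequality, every event $N$ satisfies
$$\mathbb E[\ell\,\mathbb 1_{N\cup\Omega^c}]\le C\alpha\,\mathbb P(N\cap\Omega)+C\alpha e^{-cn}. \tag{D.2}$$

Fix $K>0$. With $\eta_j$ as in lemma B.2, put $W=\sum_j(\eta_j-K\lambda)_+^2$. Integrating the tail bound gives
$$\mathbb E[W\mathbb 1_\Omega]\le C\,\frac dn\,\nu\,e^{-c_1K^2\alpha/\nu}. \tag{D.3}$$

Let $T$ be the first time at which $b(S_T)>\nu$, or the total number of removals if there is no such time. On $\Omega$, lemma A.2 (i) applies in $L^2(w)$, with
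$$h_t=\widehat f_{S_t},\qquad u=\lambda/\sqrt{c_0},\qquad s=K\lambda,\qquad e_j=(\eta_j-s)_+.$$
Taking for $U$ the oracle support, we get
$$b(S_T)\le C_1(\mathcal O+W). \tag{D.4}$$
Here $C_1\ge1$ depends on $\gamma,L,K$, but not on $\nu$. We may therefore choose
$$\nu=\sigma^2+2C_1\mathcal O,\qquad\mathcal E=\Omega\cap\{b(\widehat S)\le\nu\}.$$
On $\Omega\setminus\mathcal E$, (D.4) forces $W>\nu/(2C_1)$. Markov's inequality gives
$$\mathbb P(\Omega\setminus\mathcal E)\le C\,\frac dn\,e^{-c_1K^2\alpha/\nu}. \tag{D.5}$$
Since $b(S_t)$ is nondecreasing, on $\mathcal E$ the variable $\eta_j$ covers every time at which $j$ is present.

### D.3. Proof of theorem 4.2

Take $K=1/(4L^2)$. On $\Omega$, (2.1) shows that each retained coefficient exceeds $\lambda/2=2L^2s$ in absolute value. Lemma A.2 (ii) thus gives $\ell\le C(\mathcal O+W)$ on $\mathcal E$. With (D.2), (D.3) and (D.5),
$$\mathbb E\ell\le C\mathcal O+C\frac dn(\nu+\alpha)e^{-c_1K^2\alpha/\nu}\le C\mathcal O+C'\frac dn\,\nu\,e^{-c\alpha/\nu}.$$
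If $\nu>2\sigma^2$, then $\nu\le4C_1\mathcal O$, and we are done. Otherwise, the last term is at most $2C'\sigma^2k/n\le2C'\mathcal O$ as soon as $\alpha\ge(2/c)\sigma^2\ln(d/k)$. □

## Appendix E: Proof of theorem 4.3

We keep the notation of part D.2, now with $L=1$ and $c_1K^2=2$. As for hard thresholding [12], we compare the loss coordinate by coordinate with
$$\sum_j\min\big((a_j^\star)^2,\lambda^2\big)\le\mathcal O. \tag{E.1}$$
The hypotheses give $\nu=o(\alpha)$. By lemma B.2, uniformly in $j$,
$$\mathbb E[\eta_j^2\mathbb 1_\Omega]\le C\nu/n=o(\lambda^2). \tag{E.2}$$
Passing to subsequences, we may assume one of two cases.

- **Case 1:** $\mathcal O/\sigma^2$ is bounded away from zero. Then $\nu\le C\mathcal O$, so $\alpha e^{-c\alpha/\nu}=o(\mathcal O)$ for every fixed $c>0$.
- **Case 2:** $\mathcal O=o(\sigma^2)$. Then eventually $\nu\le2\sigma^2$, so $(d/n)e^{-2\alpha/\nu}\le k^2/(nd)=o(\mathcal O/\alpha)$.

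In both cases, (D.2) and (D.5) show that $\mathcal E^c$ contributes $o(\mathcal O)$ to the risk.

Fix a small $\varepsilon>0$. Chi-square bounds and the count of supports used in part C.2 provide $\delta>0$ with the following property. Outside probability $Ce^{-cn}$, for all $|S|\le\delta n$ and $j\in S$,
$$\frac n{(1+\varepsilon)^2}\le\mathrm{dist}^2(V_j,E_{S\setminus j})\le\|V_j\|^2\le(1+\varepsilon)^2n,\qquad\|\Pi_SG\|^2\le\frac{\varepsilon c_0n\sigma^2}2. \tag{E.3}$$
By (D.2), we may work on the intersection of this event with $\mathcal E$.

### E.1. Removed coordinates

We first show that each removed coefficient is at most $(1+\varepsilon)\lambda$ in absolute value at the time of its removal. When $|S_t|\le\delta n$, this follows from (2.1) and (E.3).

Suppose that $|S_t|>\delta n$. By (E.1), the set $U=\{j:|a_j^\star|>\lambda\}$ has $o(n)$ elements. By (B.1) and (E.1),
$$\sum_{j\in S_t\setminus U}\widehat a_j(S_t)^2\le C\nu.$$
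The least cost is thus at most $C\nu/\delta=o(\alpha)$. So the method does not stop, and the coefficient it removes is $o(\lambda)$, because $\Delta_j\ge c_0n\widehat a_j^2$. This proves the claim, and shows also that $|\widehat S|\le\delta n$.

The removed indices with $|a_j^\star|\le(1+2\varepsilon)\lambda$ contribute at most $(1+2\varepsilon)^2\mathcal O$ to $\ell$. At most $\mathcal O/\lambda^2$ indices have a larger coefficient. If one of them is removed, the claim gives $|a_j^\star|\le(1+2\varepsilon)\eta_j/\varepsilon$. By (E.2), their expected contribution is $o(\mathcal O)$.

### E.2. Retained coordinates

For $j\in\widehat S$, the error $e_j=\widehat a_j(\widehat S)-a_j^\star$ satisfies $|e_j|\le\eta_j$. At most $\mathcal O/(\varepsilon\lambda)^2$ indices have $|a_j^\star|>\varepsilon\lambda$. By (E.2), they contribute $o(\mathcal O)$.

Any other retained index satisfies $|e_j|\ge(1-2\varepsilon)\lambda$, by (2.1) and (E.3). In case 1, lemma B.2 bounds the expected contribution of these indices by $C\alpha e^{-c\alpha/\nu}=o(\mathcal O)$.

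In case 2, (D.3), (D.4) and Markov's inequality give $b(\widehat S)\le c_0\varepsilon\sigma^2/8$, outside an event of probability $o(\mathcal O/\alpha)$. That event is negligible by (D.2). Off it, (B.1) and (E.3) yield $\ell\le\varepsilon\sigma^2$.

For $j\in\widehat S$, (B.4) identifies $e_j$ with the final error of the $\{j\}$-protected path. By lemma B.1, the latter is conditionally centered Gaussian. On the present event, its conditional variance is at most $(1+\varepsilon)^3\sigma^2/n$. For $\varepsilon$ small in terms of $\theta$, the remaining contribution is therefore at most
$$Cd\lambda^2\exp\Big(-\frac{(1-2\varepsilon)^2\alpha}{2(1+\varepsilon)^3\sigma^2}\Big)\le Cd\lambda^2(k/d)^{1+\theta/2}=o(\mathcal O).$$

Altogether, $\mathbb E\ell\le\big((1+2\varepsilon)^2+o(1)\big)\mathcal O$, and $\varepsilon$ is arbitrary. □

## Appendix F: Proof of proposition 4.4

We may take $\sigma=1$. Let $\psi_1,\dots,\psi_d$ be orthonormal, for instance independent standard Gaussian regressors, and let $\bar\psi$ be their average. Set
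$$f_j=\psi_j-(1-d^{-2})\bar\psi,\qquad f_n^\star=d\,n^{-1/2}f_1 .$$
Normalizing the $f_j$ would not change the method.

As $n\to\infty$, the empirical Gram matrix of the $\psi_j$ tends to the identity. The costs, and the coefficients multiplied by $\sqrt n$, converge jointly in law to those of a $d$-dimensional model with standard Gaussian noise $g$. In that model, the full least squares vector is
$$x=d\,(1,0,\dots,0)^T+(g-\bar g\mathbf 1)+d^2\bar g\mathbf 1,$$
and each of its coordinates has variance $d^3+1-1/d$.

Consider the event
$$-1<\sqrt d\,\bar g<-1/2,\qquad\max_j|g_j-\bar g|<d/4.$$
Its probability exceeds $0.14$ for large $d$. On it, $-d^{3/2}<x_1<0$, and $x_j<x_1-d/2$ for $j\ne1$. So the index 1 has the least cost. This cost is below 1, and the index is removed.

The difference $x_1-x_j$ has variance 2. Removing both 1 and $j$ therefore costs at least $(x_1-x_j)^2/2>d^2/8$. Since $d^2/8-1>\alpha$, the method stops at $\{2,\dots,d\}$.

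The rescaled loss is then at least the squared norm of the projection of $g$ on a fixed hyperplane. This exceeds $0.9d$ with probability tending to 1 as $d$ grows. All the inequalities used are strict, so they pass to the limit in $n$. For large $d$, the lower limit of the rescaled risk is at least $0.13\times0.9d>d/10$. □
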